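# COERCIVITY CONDITIONS, MINIMIZERS OF CONVEX FUNCTIONS, AND KALTON'S PROPERTY (M)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khatibzadeh, Rezaei and Ranjbar showed that a coercivity condition built from the functional $\phi(z,\cdot)$ characterizes boundedness of the zero set of a maximal monotone operator, provided that a zero exists. We ask in which spaces this condition forces a continuous convex function to have a minimizer. We prove that a separable reflexive Banach space has an equivalent smooth, strictly convex norm for which it does if and only if the space has an equivalent norm with Kalton's property (M). In particular, the usual norm of $\ell_p$, $1<p<\infty$, has this property, while no equivalent smooth, strictly convex norm on $L_p[0,1]$, $p\ne2$, has it. The same characterization holds for the equilibrium problems defined by convex functions.

**Keywords.** Coercivity conditions; Convex minimization; Equilibrium problems; Property (M); Renorming.

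## 1. Introduction

Throughout, $X\neq\{0\}$ is a real separable reflexive Banach space with closed unit ball $B_X$. The weak topology is thus metrizable on bounded sets. If the norm is smooth (Gateaux differentiable away from $0$), the duality mapping $J$ is single-valued, homogeneous and norm-to-weak continuous. The functional
$$\phi(z,x)=\|z\|^2-2\langle z,Jx\rangle+\|x\|^2$$
is then continuous, and
$$(\|x\|-\|z\|)^2\le\phi(z,x)\le(\|x\|+\|z\|)^2 .$$
For a continuous convex function $f$, the one-sided directional derivative is $f'(y;v)=\max_{y^*\in\partial f(y)}\langle v,y^*\rangle$. We study the problem
$$0\in\partial f(x),\tag{1.1}$$
whose solutions are the minimizers of $f$.

Coercivity conditions that compare each distant point with a nearer one were studied for variational inequalities in [1, 2]. Zhang, He and Jiang [3] used them to characterize the maximal monotone operators with convex domain in a Hilbert space whose zero set is nonempty and bounded. Khatibzadeh, Rezaei and Ranjbar [4] passed to reflexive, smooth, strictly convex spaces and introduced a condition (B) in which nearness is measured by $\phi(z,\cdot)$. They proved that (B) is equivalent to boundedness of the zero set, assuming that this set is nonempty [4, Theorem 4.2]. In [4, Remark 2.1] they left open whether (B) implies their condition (A), which is equivalent to the existence of a zero [4, Theorem 4.1].

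The first application listed in [4] is convex optimization, and it suggests a more precise question.

> *In which Banach spaces does condition (B) certify that a convex function attains its minimum?*

We answer this question up to isomorphism, for separable reflexive spaces and continuous convex functions. The answer is property (M), which Kalton [5] introduced to study M-ideals of compact operators. Theorem 6.1 states that $X$ has an equivalent smooth, strictly convex norm for which (B) is such a certificate if and only if $X$ has an equivalent norm with (M). This separates $\ell_p$ from $L_p$, and it answers the question of [4, Remark 2.1] negatively, already for subdifferentials of Lipschitz convex functions. Our positive results concern convex minimization only, not general maximal monotone operators.

Two devices in Section 5 are borrowed. The iterated norm is the one used by Kalton [5], and by Androulakis, Cazacu and Kalton [6], to renorm Orlicz and Fenchel–Orlicz spaces. The choice of cutting points is a form of the "killing the overlap" argument of Johnson, as developed by Odell and Schlumprecht [7].

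Section 2 contains the definitions. In Section 3 we show that (M) makes the coercivity condition sufficient. In Section 4 we construct coercive convex functions without minimizers and derive a necessary condition on the norm. In Section 5 we convert this condition into (M) by renorming. Section 6 gives the characterization and its consequences for equilibrium problems.

## 2. Coercivity Conditions and Properties of the Norm

**Definition 2.1.** Let $X$ be smooth.

**(B)** A continuous convex $f:X\to\mathbb R$ satisfies (B) if there are $\rho>0$ and $z\in X$ such that each $x$ with $\phi(z,x)>\rho$ admits a point $y$ with $\phi(z,y)<\phi(z,x)$ and $f'(y;x-y)>0$.

**(B′)** A proper lower semicontinuous convex $f$ satisfies (B′) if there are $\rho>0$ and $z\in X$ such that each $x\in\operatorname{dom}f$ with $\phi(z,x)>\rho$ admits a point $y$ with $\phi(z,y)<\phi(z,x)$ and $f(y)<f(x)$.

**Remark 2.1.** Condition (B) is [4, Definition 2.3(B)] for the operator $\partial f$. Condition (B′) is [4, Definition 5.2(4)] for the bifunction $F(x,y)=f(y)-f(x)$. Since $f(x)-f(y)\ge f'(y;x-y)$, (B) implies (B′).

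A *type* is a weakly null sequence $h=(h_n)$ such that $\tau_h(x)=\lim_n\|x+h_n\|^2$ exists for all $x$. By separability, every weakly null sequence has a subsequence that is a type. The function $\tau_h$ is convex and continuous. Put
$$e_h(x)=\tau_h(x)-\|x\|^2\ge0,\qquad\text{so that}\qquad e_{\lambda h}(\lambda x)=\lambda^2e_h(x).\tag{2.1}$$

**Definition 2.2.**

**(M)** The norm has property (M) [5] if $\limsup\|x+h_n\|=\limsup\|y+h_n\|$ whenever $\|x\|=\|y\|$ and $h_n\rightharpoonup0$.

**(Q)** The norm has property (Q) if there are a closed ball $U$ of positive radius with $0\notin U$, and a constant $C\geq1$, such that $e_h(x)\le Ce_h(y)$ for all $x,y\in U$ and all types $h$.

## 3. Property (M) and Problem (1.1)

If the norm has (M) and $h$ is a type, we can write
$$\lim_n\|x+h_n\|=T_h(\|x\|),\qquad D_h(t)=T_h(t)-t .$$
On $[0,\infty)$, the function $T_h$ is convex, nondecreasing and $1$-Lipschitz. Hence $D_h$ is convex, nonincreasing and nonnegative. The following doubling estimate is related to the $\Delta_2$ arguments in [8].

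**Lemma 3.1.** *If the norm has (M), there is $C\ge1$ such that $D_h(t/2)\le CD_h(t)$ for all types $h$ and all $t>0$.*

*Proof.* By scaling, assume $t=1$. We drop the index $h$. As $X$ is reflexive, $B_X$ has a point $x_0$ strongly exposed by a functional $x_0^*$ (see [9, Chapter 5]). So there is $c\in(0,1)$, independent of $h$, such that
$$\|x_0+w\|\le1+2c\ \text{ and }\ |\langle w,x_0^*\rangle|\le c\quad\Longrightarrow\quad\|w\|\le\tfrac12 .$$

Let $k\ge1$ be an integer with $kD(1)\le c$, and put $w=h_{n_1}+\dots+h_{n_k}$. Let $n_k,\dots,n_1$ tend to infinity successively. Then $\langle w,x_0^*\rangle\to0$ and $\|x+w\|\to T^k(\|x\|)$, where $T^k$ is the $k$-th iterate. Since $T^k(1)\le1+kD(1)\le1+c$, we get $T^k(0)\le1/2$. The iterates of $0$ increase, so $kD(1/2)\le T^k(0)\le1/2$.

If $D(1)=0$, this gives $D(1/2)=0$. If $0<D(1)\le c$, the choice $k=\lfloor c/D(1)\rfloor$ gives $D(1/2)\le D(1)/c$. If $D(1)>c$, then $D(1/2)\le D(1)+1/2\le(1+1/c)D(1)$. Take $C=1+1/c$. □

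**Theorem 3.1.** *Let the norm of $X$ be smooth and have (M). A proper lower semicontinuous convex function satisfies (B′) if and only if its set of minimizers is nonempty and bounded.*

*Proof.* *Only if part:* Let $z,\rho$ be as in (B′), and let $C$ be as in Lemma 3.1. We first show that $\phi(z,\cdot)$ is weakly sequentially lower semicontinuous at each $x$ with $t:=\|x\|>4C\|z\|$.

It suffices to consider $x_n=x+h_n$ with $h$ a type. Put $D=D_h(t)$, $L=t+D$ and $a=\langle z,Jx\rangle/t$. For $s>0$,
$$\frac{\langle z,Jx_n\rangle}{\|x_n\|}\le\frac{\|x_n+sz\|-\|x_n\|}{s}.$$
By convexity and Lemma 3.1, the slopes of $D_h$ on $[t/2,\infty)$ that involve the point $t$ have absolute value at most $2CD/t$. Letting $n\to\infty$ and then $s\downarrow0$, we obtain
$$\limsup_n\langle z,Jx_n\rangle\le L\big(a+2C\|z\|D/t\big).$$
Consequently
$$\liminf_n\phi(z,x_n)-\phi(z,x)\ge D\big(L+t-2a-4C\|z\|L/t\big)\ge0 .$$

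Choose $r>\max\{\rho,(4C+1)^2\|z\|^2\}$ so large that $K=\{x:\phi(z,x)\le r\}$ meets $\operatorname{dom}f$. The bounded set $K$ contains $4C\|z\|B_X$, so it is weakly compact by the preceding paragraph. Let $x$ minimize $f$ on $K$. Condition (B′) forces $\phi(z,x)\le\rho<r$. Thus $x$ is interior to $K$, and by convexity it is a global minimizer. Moreover, (B′) shows that every global minimizer lies in the bounded set $\{\phi(z,\cdot)\le\rho\}$.

*If part:* Take $z=0$, take $\rho$ larger than the squared norms of all minimizers, and let $y$ be any minimizer. □

## 4. Condition (B) and Convex Functions without Minimizers

In this section the norm is smooth. Fix $z\in X$ and put
$$g=\phi(z,\cdot),\qquad g_1(x)=\inf\{\liminf_n g(x_n):x_n\rightharpoonup x\},\qquad g_2(x)=\inf_{\varepsilon>0}\ \sup_{\|y-x\|\le\varepsilon}g_1(y).$$
Then $g_1\le g_2\le g$, and $g_2$ is norm upper semicontinuous. The function $g_1$ is weakly lower semicontinuous, because $\{g_1\le r\}$ is the intersection of the weak closures of the bounded sets $\{g<s\}$, $s>r$. Also,
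$$g_1(x)\ge(\|x\|-\|z\|)^2\quad\text{if }\|x\|\ge\|z\|.\tag{4.1}$$

**Lemma 4.1.** *Every $x$ with $\|x\|>2\|z\|$ is a norm limit of points $y$ with $g_2(y)<g_1(x)$.*

*Proof.* For $0<\lambda<1$ and all $v$,
$$g(\lambda v)\le g(v)-(1-\lambda)\|v\|(\|v\|-2\|z\|).$$
Applying this to sequences converging weakly to $x$ gives $g_1(\lambda x)<g_1(x)$.

Now let $v$ range over a bounded set, let $0<s<1$ and $\|w\|\le s^2$, and put $v'=v+sz+w$. Convexity of the squared norm gives
$$2s\langle z,Jv'\rangle\ge\|v'\|^2-\|v+w\|^2\ge\|v+sz\|^2-\|v\|^2-O(s^2)\ge2s\langle z,Jv\rangle-O(s^2).$$
Hence $g(v')\le g(v)+O(s)$, uniformly in $v$ and $w$. It follows that $g_2(\lambda x+sz)\le g_1(\lambda x)+O(s)<g_1(x)$ for small $s$. □

For a Lipschitz convex function $f$, define
$$\Gamma_f(x)=\sup\{\langle x-y,y^*\rangle:\ y^*\in\partial f(y),\ g_2(y)<g_1(x)\}.$$
We call the points $y$ occurring here *test points* for $x$. By (4.1), they satisfy $\|y\|\le\|x\|+2\|z\|$. By Lemma 4.1,
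$$\Gamma_f(x)\ge0\quad\text{if }\|x\|>2\|z\|.\tag{4.2}$$

**Theorem 4.1.** *Suppose that, for some unit vector $u$, we have $g_2(Ru)<g(Ru)$ for all large $R$. Then there is a nonnegative Lipschitz convex function on $X$, weakly continuous on bounded sets, that satisfies (B) and has no minimizer.*

*Proof.* *Step 1: Notation.* Choose $R_0>2\|z\|$ such that the norm open set $\Omega=\{g_2<g\}$ contains $Ru$ for all $R\ge R_0$. Put
$$t(x)=\langle x,Ju\rangle,\qquad d(x)=\|x-t(x)u\|,\qquad H=\{t\ge R_0\}.$$
Let $\theta(R)=\min\{1,\frac12\operatorname{dist}(Ru,X\setminus\Omega)\}$ and $\omega(x)=d(x)/\theta(t(x))$ for $x\in H$. Then $\omega$ is weakly lower semicontinuous on $H$, and $\omega(x)\le1$ implies $x\in\Omega$.

For $j\ge1$ put
$$R_j=R_0+j,\qquad \alpha_j=1-2^{-j},\qquad K_j=H\cap(R_j+2\|z\|)B_X,\qquad\Delta_j=2R_j+6\|z\|.$$
Each $K_j$ is weakly compact, and $\|x-y\|\le\Delta_j$ if $y$ is a test point for $x\in K_j$. By metrizability, $\{x\in H:\omega(x)>1\}$ is a union of weakly compact sets $L_j\subset K_j$.

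For a nonempty finite $F\subset X^*$, write $\sigma_F(x)=\max_{a\in F}|\langle x,a\rangle|$. We shall choose numbers $b_1=1$ and $0<b_{j+1}\le b_j/2$, finite-dimensional subspaces $\mathbb Ru=E_1\subset E_2\subset\cdots$, and finite sets $F_j\subset E_j^\perp\cap B_{X^*}$. They define
$$q_j=\sum_{i<j}b_i\sigma_{F_i}+b_j\operatorname{dist}(\cdot,E_j),\qquad f_j=q_j+\sum_{i<j}b_{i+1}(R_i-t)_+ .$$
We require, for every $j$:

(a) $q_j\ge c_jd$ for some $c_j>0$;

(b) $\Gamma_{f_j}$ has a positive lower bound on each bounded subset of $\{x\in H:\omega(x)\ge\alpha_j\}$;

(c) $\Gamma_{f_{j+1}}>4b_{j+1}\Delta_j$ on $L_j$.

For $j=1$, the test point $0$ gives $\Gamma_{f_1}\ge q_1\ge d/2$ on $H$. So (a) and (b) hold.

*Step 2: The induction.* Suppose that $f_j$ satisfies (a) and (b). Choose $\eta>0$ with $\Gamma_{f_j}\ge3\eta$ on $K_j\cap\{\omega\ge\alpha_j\}$. Then choose $b=b_{j+1}\in(0,b_j/2]$ and $\delta>0$ such that
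$$4b\Delta_j<\eta,\qquad b\delta\le\eta,\qquad8\delta<(\alpha_{j+1}-\alpha_j)\min_{K_j}\theta\circ t .$$

Put $f^+=f_j+b(R_j-t)_+$. By (4.2), the weakly open sets
$$\{x:\ g_1(x)>g_2(y),\ \langle x-y,y^*\rangle>-b\delta\},\qquad y^*\in\partial f^+(y),\tag{4.3}$$
cover $K_j$. Select a finite subcover, given by pairs $(y_l,y_l^*)$. Let $E_{j+1}$ be the span of $E_j$ and the points $y_l$.

Put $G=f^++b\operatorname{dist}(\cdot,E_{j+1})$. For a finite $F\subset E_j^\perp\cap B_{X^*}$, let $G_F$ be obtained from $G$ by replacing the term $b_j\operatorname{dist}(\cdot,E_j)$ with $b_j\sigma_F$. Thus $f_{j+1}=G_{F_j}$. Direct the sets $F$ by inclusion.

A subgradient $a$ of $\operatorname{dist}(\cdot,E_j)$ at a point is also a subgradient of $\sigma_F$ there as soon as $a\in F$. By the sum rule, each $y^*\in\partial G(y)$ therefore belongs to $\partial G_F(y)$ for all large $F$. Likewise, for all large $F$,
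$$y_l^*+b\,(E_{j+1}^\perp\cap B_{X^*})\subset\partial G_F(y_l)\quad\text{for every }l.\tag{4.4}$$

Suppose that, along a subnet, $x_F\in K_j$, $x_F\rightharpoonup x$ and $\Gamma_{G_F}(x_F)\le\eta$. Each test point for $x$ is eventually a test point for $x_F$. Hence $\Gamma_G(x)\le\eta$, and $\Gamma_{f_j}(x)\le\eta+2b\Delta_j<3\eta$. We conclude that
$$\omega(x)<\alpha_j.\tag{4.5}$$
As $L_j$ is weakly compact and $\omega>1$ on $L_j$, this proves that $\Gamma_{G_F}>\eta$ on $L_j$ for all large $F$. This gives (c).

Next we claim that, for all large $F$,
$$\Gamma_{G_F}>b\delta\quad\text{on }K_j\cap\{\omega\ge\alpha_{j+1}\}.\tag{4.6}$$
Otherwise, along a subnet, there are points $x_F\rightharpoonup x$ of this set with $\Gamma_{G_F}(x_F)\le b\delta$, and (4.5) holds. Using the finite cover (4.3) and then (4.4), we get
$$b\delta\ge\Gamma_{G_F}(x_F)>-b\delta+b\operatorname{dist}(x_F,E_{j+1}).$$
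So $x_F$ lies within $2\delta$ of the finite-dimensional space $E_{j+1}$. Along a further subnet, $\limsup\|x_F-x\|\le4\delta$. Since $d$ is $2$-Lipschitz and $t(x_F)\to t(x)$,
$$\limsup\omega(x_F)\le\omega(x)+8\delta/\theta(t(x))<\alpha_{j+1},$$
a contradiction. This proves (4.6).

Finally, for all large $F$, the seminorm $\sigma_F$ is positive on $E_{j+1}\setminus E_j$. Fix $F_j$ with all these properties. The kernel of $q_{j+1}$ is then $\mathbb Ru$. A sequence of unit vectors of $\ker t$ on which $q_{j+1}\to0$ would approach $E_{j+1}$, and so would have a norm cluster point in this kernel. That is impossible, so (a) holds for $j+1$.

If $x\in H\setminus K_j$, then $R_ju$ is a test point for $x$, by (4.1). All the seminorms vanish on $u$, and each $(R_i-t)_+$ with $i\le j$ is minimal at $R_ju$. Hence $\Gamma_{f_{j+1}}(x)\ge q_{j+1}(x)\ge c_{j+1}d(x)$. Together with (4.6), this gives (b) for $j+1$.

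*Step 3: The function.* Define
$$f=\sum_{i\ge1}b_i\sigma_{F_i}+M\circ t,\qquad M(s)=\sum_{i\ge1}b_{i+1}(R_i-s)_+ .$$
The series converge uniformly on bounded sets. So $f$ is nonnegative, convex, Lipschitz and weakly continuous on bounded sets. The function $M$ is convex and strictly decreasing. Hence $f$ strictly decreases in the direction $u$ and has no minimizer, and $f'(y;-u)>0$ for all $y$.

The difference $f-f_{j+1}$ is $4b_{j+1}$-Lipschitz. So (c) gives $\Gamma_f>0$ on each $L_j$.

Let $g(x)>\rho:=(R_0+\|z\|)^2$. There is a point $y$ with
$$g_2(y)<g(x),\qquad f'(y;x-y)>0 .$$
Indeed, if $x\notin H$, take $y=R_0u$. If $x\in H$ and $\omega(x)\le1$, then $x\in\Omega$, and we take $y=x+su$ with $s>0$ small. In the remaining case $x$ belongs to some $L_j$, and we use $\Gamma_f(x)>0$.

It remains to replace $g_2$ by $g$. For small $s\in(0,1)$, the point $y'=y+s(x-y)$ satisfies $g_1(y')<g(x)$ and $f(y')>f(y)$. Choose $y_n\rightharpoonup y'$ with $g(y_n)<g(x)$, and put $v_n=(y_n-sx)/(1-s)$. Then $v_n\rightharpoonup y$, so $f(y_n)>f(v_n)$ for large $n$. For such $n$,
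$$f'(y_n;x-y_n)=\tfrac{1-s}{s}f'(y_n;y_n-v_n)\ge\tfrac{1-s}{s}\big(f(y_n)-f(v_n)\big)>0 .$$
Thus $f$ satisfies (B). □

**Theorem 4.2.** *Let the norm of $X$ be smooth. Suppose that every Lipschitz convex function that is weakly continuous on bounded sets and satisfies (B) has a minimizer. Then the norm has (Q).*

*Proof.* Let $z\in X$, let $h$ be a type, and let $s>0$. Apply the inequality $-2s\langle z,Jv\rangle\le\|v-sz\|^2-\|v\|^2$ to $v=y+h_n$. This gives
$$g_1(y)\le\|z\|^2+\tau_h(y)+\frac{\tau_h(y-sz)-\tau_h(y)}{s}.$$
The right side is continuous in $y$, so it also bounds $g_2(y)$. Letting $s\downarrow0$, we get
$$g_2(y)\le g(y)+e_h(y)+e_h'(y;-z),\tag{4.7}$$
where $e_h'(y;v)=\tau_h'(y;v)-2\langle v,Jy\rangle$.

Let $x\neq0$. By Theorem 4.1, there is $R>0$ with $g_2(Rx)=g(Rx)$. Apply (4.7) to the point $Rx$ and the type $Rh$. By (2.1),
$$e_h'(x;-z)\ge-Re_h(x)\quad\text{for every type }h .$$
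Since $z$ is arbitrary, the Baire space $(X\setminus\{0\})\times X$ is the union of the sets
$$S_k=\{(x,v):\ e_h'(x;\pm v)\ge-ke_h(x)\text{ for all types }h\},\qquad k\in\mathbb N .$$
These sets are closed, because $e_h'$ is jointly upper semicontinuous. Hence some $S_k$ contains a product $(u+\kappa B_X)\times(v_0+\kappa B_X)$ with $\kappa>0$.

For $v\in\pm(v_0+\kappa B_X)$, the locally Lipschitz function $s\mapsto\exp(ks)\,e_h(x+sv)$ is therefore nondecreasing as long as $x+sv\in u+\kappa B_X$. Choose $s\in(0,1/2)$ with $s(\|v_0\|+\kappa)\le\kappa/2$, and put $U=u+\frac{s\kappa}2B_X$. For $x,y\in U$, write $y-x=sw$ with $\|w\|\le\kappa$. Move from $x$ to $x+s(v_0+w)$, and then in the direction $-v_0$ to $y$. This path stays in $u+\kappa B_X$, so $e_h(x)\le\exp(2ks)\,e_h(y)$. □

## 5. Property (Q) and Equivalent Norms

**Theorem 5.1.** *If the norm of $X$ is smooth, strictly convex and has (Q), then $X$ has an equivalent smooth, strictly convex norm with (M).*

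*Proof.* *Step 1: An almost additive function.* By (2.1), we may assume that the ball in (Q) is $u+\delta B_X$, with $\|u\|=1$ and $0<\delta<1$. Define
$$N(s,x)=\Big(\tfrac12\|su+x\|^2+\tfrac12\|su-x\|^2\Big)^{1/2},\qquad\psi(x)=N(1,x)-1 .$$
Then $N$ is a smooth, strictly convex norm on $\mathbb R\times X$, and it is even in each variable. The function $\psi$ is even, convex and $1$-Lipschitz, it vanishes at $0$, and it is positive elsewhere.

For a type $h$,
$$\lim_nN(1,x+h_n)^2-N(1,x)^2=\tfrac12\big(e_h(u+x)+e_{-h}(u-x)\big).\tag{5.1}$$
Since $1\le N(1,\cdot)\le3$ on $2\delta B_X$, property (Q) yields a constant $C\ge1$ such that
$$C^{-1}\lim_n\psi(h_n)\le\lim_n\psi(x+h_n)-\psi(x)\le C\lim_n\psi(h_n)\tag{5.2}$$
whenever $\|x\|\le\delta$ and $\sup_n\|h_n\|\le\delta$.

Put $r=\delta/10$. We claim that $\gamma:=\inf\{\psi(x):\|x\|\ge r\}$ is positive. Otherwise there are $h_n$ with $\|h_n\|=r$ and $\psi(h_n)\to0$. This sequence is weakly null, and we may assume that it is a type. By (5.1), $e_h(u)=0$. With $\lambda=1+\delta$, property (Q) and (2.1) give $e_{\lambda h}(u)=\lambda^2e_h(u/\lambda)=0$. Iterating, $\lim_n\|u+\lambda^kh_n\|=1$ for all $k$. So $\lambda^kr\le2$ for all $k$, which is absurd.

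*Step 2: Subspaces and cutting points.* Let $\varepsilon\in(0,r)$ be small, and put $\varepsilon_k=2^{-k}\varepsilon$. Constants implicit in $O(\cdot)$ depend only on $C$.

Take finite-dimensional subspaces $\{0\}=E_0\subset E_1\subset\cdots$ with dense union. Choose closed subspaces $X=Y_0\supset Y_1\supset\cdots$ of finite codimension such that, for $a\in E_m$ and $w\in Y_m$,
$$\|a\|\le2\|a+w\|,\tag{5.3}$$
and, if also $\|a\|,\|w\|\le\delta$,
$$C^{-1}\psi(w)-\varepsilon_m\le\psi(a+w)-\psi(a)\le C\psi(w)+\varepsilon_m.\tag{5.4}$$
For (5.3), annihilate a finite set of functionals that almost norms $E_m$. For (5.4), annihilate sufficiently many terms of a dense sequence in $X^*$. If no number of terms sufficed, we would obtain a convergent sequence in $E_m$ and a weakly null sequence contradicting (5.2).

By (5.3), $\bigcap_mY_m=\{0\}$. Since $\psi$ is $1$-Lipschitz, we also have:

$(*)$ If $m\ge k$, $a\in E_m$, $\|a\|\le\delta$, $\|w\|\le\delta/2$ and $\operatorname{dist}(w,Y_m)\le2\varepsilon_k$, then (5.4) holds with $O(\varepsilon_k)$ in place of $\varepsilon_m$.

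Put $n_{-1}=n_0=0$. Given $n_{k-1}$, the weakly open sets
$$\{x:\operatorname{dist}(x-a,Y_m)<\varepsilon_k\},\qquad m>n_{k-1},\quad a\in E_m\cap rB_X,$$
cover $rB_X$. By weak compactness, there is $n_k>n_{k-1}$ such that those with $m\le n_k$ suffice. Thus each $x\in rB_X$ has indices $m_k\in(n_{k-1},n_k]$ and points $a_k\in E_{m_k}\cap rB_X$ with
$$\operatorname{dist}(x-a_k,Y_{m_k})<\varepsilon_k .$$
Set $m_k=0$ and $a_k=0$ for $k=-1,0$. Every weak cluster point of $(x-a_k)$ lies in all the $Y_m$, so $a_k\rightharpoonup x$. For $l>k$, $(*)$ gives
$$C^{-1}\psi(a_l-a_k)-O(\varepsilon_k)\le\psi(a_l)-\psi(a_k)\le C\psi(a_l-a_k)+O(\varepsilon_k).\tag{5.5}$$

*Step 3: A series of finite-dimensional functions.* For $k\ge1$, put
$$Z_k=E_{n_{k-2}}+Y_{n_k},\qquad\psi_k(x)=\min_{v\in x+Z_k}\psi(v).$$
We show that there are $A<\infty$ and $\beta\in(0,1)$ with
$$\beta\le\sum_k\psi_k(x)\le A\quad\text{whenever }\|x\|=r.\tag{5.6}$$

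We have $a_{k-2}\in Z_k$, and $x-a_{k+1}$ is within $\varepsilon_{k+1}$ of $Z_k$. By (5.5),
$$\psi_k(x)\le\psi(a_{k+1}-a_{k-2})+\varepsilon_{k+1}\le C\big(\psi(a_{k+1})-\psi(a_{k-2})\big)+O(\varepsilon_k).$$
The sum telescopes, and the upper bound follows with $A=3Cr+O(\varepsilon)$.

For the lower bound, we may assume $\sum_k\psi_k(x)<\gamma$. Let $v=x-c-w$ attain $\psi_k(x)$, where $c\in E_{n_{k-2}}$ and $w\in Y_{n_k}$. Then $\|v\|<r$. For $i\in\{k-1,k\}$, write
$$v=(a_i-c)+(x-a_i-w).$$
The first term lies in $E_{m_i}$, and the second is within $\varepsilon_i$ of $Y_{m_i}$. By (5.3), their norms are at most $4r$ and $5r=\delta/2$, respectively. Apply $(*)$ to this decomposition with $i=k$, and then to $a_k-c=(a_{k-1}-c)+(a_k-a_{k-1})$. We get
$$\psi_k(x)\ge\psi(a_k-c)-O(\varepsilon_k)\ge C^{-1}\psi(a_k-a_{k-1})-O(\varepsilon_k).$$
By (5.5), $\psi(a_k)-\psi(a_{k-1})\le C^2\psi_k(x)+O(\varepsilon_k)$. Summing and using weak lower semicontinuity,
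$$\gamma\le\psi(x)\le C^2\sum_k\psi_k(x)+O(\varepsilon).$$
For $\varepsilon$ small enough, (5.6) holds with $\beta=\gamma/(2C^2)$.

*Step 4: The norm.* Put $N_k(s,x)=\min_{v\in x+Z_k}N(s,v)$. As a quotient of a reflexive, smooth, strictly convex norm, $N_k$ is a smooth, strictly convex norm on the finite-dimensional space $\mathbb R\times X/Z_k$. It is even in $s$, hence strictly increasing in $s\ge0$. Define seminorms by
$$p_0=0,\qquad p_k(x)=N_k(p_{k-1}(x),x).$$
They increase with $k$. Put $|x|=\lim_kp_k(x)$.

For $s>0$ we have $N_k(s,x)=s+s\psi_k(x/s)$. By convexity, this is at most $s+\psi_k(x)$ for $s\ge1$. It is at least $s+\psi_k(x)$ for $0<s\le1$, and by continuity the latter bound also holds at $s=0$. Induction gives
$$\min\Big\{1,\sum_k\psi_k(x)\Big\}\le|x|\le1+\sum_k\psi_k(x).$$
By (5.6), $|\cdot|$ is an equivalent norm.

For $s\ge0$, let $\Lambda_K(s,x)$ be the limit of the same recursion started at stage $K$ with the value $s$. Then $\Lambda_K$ is sublinear on $[0,\infty)\times X$, and it is nondecreasing and $1$-Lipschitz in $s$. Moreover,
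$$|x|=\Lambda_K(p_K(x),x),\qquad\Lambda_K(s,0)=s,\qquad\Lambda_K(0,x)\le|x| .$$
Adding an element of $E_{n_{K-1}}$ to $x$ does not change $\Lambda_K(s,x)$. If $\eta_K(x)$ denotes the $|\cdot|$-distance from $x$ to $E_{n_{K-1}}$, it follows that
$$|\Lambda_K(s,x+y)-\Lambda_K(s,y)|\le\eta_K(x),\qquad\eta_K(x)\to0.\tag{5.7}$$
In particular, the convex functions $\Lambda_K(\cdot,x)$ converge uniformly to the identity. Hence:

$(**)$ For $x\ne0$, both one-sided derivatives of $\Lambda_K(\cdot,x)$ at $p_K(x)$ tend to $1$ as $K\to\infty$.

*Step 5: Property (M).* Let $h_n\rightharpoonup0$. The seminorm $p_K$ factors through a finite-dimensional quotient, so $p_K(x+h_n)\to p_K(x)$. By (5.7),
$$\limsup_n\big|\,|x+h_n|-\Lambda_K(|x|,h_n)\big|\le|x|-p_K(x)+\eta_K(x).$$
The right side tends to $0$ as $K\to\infty$, and $\Lambda_K(|x|,h_n)$ depends on $x$ only through $|x|$. This proves (M).

*Step 6: Smoothness.* By induction, $p_k$ is differentiable wherever it is positive. This is the chain rule if $p_{k-1}(x)>0$. If $p_{k-1}(x)=0$, use that $p_{k-1}$ is Lipschitz and that $\partial_sN_k(0,x)=0$ by evenness.

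Let $x\ne0$ and $a\in\bigcup_mE_m$. For large $K$ we have $|x+\lambda a|=\Lambda_K(p_K(x+\lambda a),x)$ for all $\lambda$. By $(**)$, the two one-sided derivatives of this function at $\lambda=0$ coincide. Such vectors $a$ are dense, so $|\cdot|$ is smooth.

*Step 7: Strict convexity.* Let $w=(x+y)/2$, and suppose that $p_k(x)=p_k(y)=p_k(w)$. Strict convexity and strict monotonicity of $N_k$ give $x-y\in Z_k$ and $p_{k-1}(x)=p_{k-1}(y)=p_{k-1}(w)$. By induction, $p_k(x-y)=0$. So $p_k$ is a strictly convex norm modulo its kernel.

Now suppose that $|x|=|y|=|w|=1$, and put $s=(p_K(x)+p_K(y))/2$. Then
$$1=\Lambda_K(p_K(w),w)\le\Lambda_K(s,w)\le1 .$$
For large $K$, $(**)$ forces $s=p_K(w)$. Therefore $p_K\big(x/p_K(x)-y/p_K(y)\big)=0$. Letting $K\to\infty$ gives $x=y$. □

A norm with (M) need not be smooth. The next lemma removes this difficulty.

**Lemma 5.1.** *If the norm of $X$ has (M), then $X$ has an equivalent smooth, strictly convex norm with (Q).*

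*Proof.* Take a compact operator $P:\ell_2\to X$ with dense range and $\|P\|\le1/8$, and a compact injective operator $S:X\to\ell_2$. Put
$$\|x\|_a^2=\min_{v\in\ell_2}\big(\|x-Pv\|^2+\|v\|^2\big),\qquad\|x\|_b^2=\|x\|_a^2+\|Sx\|^2 .$$
The dual norm of $\|\cdot\|_a$ is $(\|x^*\|^2+\|P^*x^*\|^2)^{1/2}$, which is strictly convex. So $\|\cdot\|_a$ is smooth, and $\|\cdot\|_b$ is smooth and strictly convex.

Let $h$ be a type for $\|\cdot\|_b$, with corresponding function $e_h^b$. After passing to a subsequence, $h$ is also a type for $\|\cdot\|$. Compactness of $P$ gives
$$\lim_n\|x+h_n\|_a^2=\min_v\big(\tau_h(x-Pv)+\|v\|^2\big).$$
Let $v_1$ attain this minimum, let $v_0$ attain $\|x\|_a^2$, and put $y_i=x-Pv_i$. Since $Sh_n\to0$,
$$e_h(y_1)\le e_h^b(x)\le e_h(y_0).$$

Assume $1\le\|x\|\le2$, and put $D=D_h(1)$. Comparison with $v=0$ gives $\|y_i\|\le2$, $\|v_0\|\le2$ and $\|v_1\|\le2+D$. Hence $\|y_0\|\ge1/2$, and also $\|y_1\|\ge1/2$ if $D\le1$. We have $e_h(y)=D_h(\|y\|)\big(2\|y\|+D_h(\|y\|)\big)$. Using Lemma 3.1, and treating the cases $D\le1$ and $D>1$ separately for the lower bound, we obtain
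$$\frac{D(1+D)}{2C^2}\le e_h^b(x)\le4C^2D(1+D).$$
So (Q) holds on any $\|\cdot\|_b$-ball contained in the annulus $1\le\|x\|\le2$. □

## 6. The Characterization and Equilibrium Problems

**Theorem 6.1.** *For a separable reflexive Banach space $X$, the following are equivalent.*

*(1) $X$ has an equivalent smooth, strictly convex norm for which every continuous convex function satisfying (B) has a minimizer.*

*(2) $X$ has an equivalent smooth, strictly convex norm for which (B′) characterizes the proper lower semicontinuous convex functions whose set of minimizers is nonempty and bounded.*

*(3) $X$ has an equivalent norm with property (M).*

*If these conditions fail, then for every equivalent smooth, strictly convex norm there is a Lipschitz convex function, weakly continuous on bounded sets, that satisfies (B) and has no minimizer.*

*Proof.* Theorems 4.2 and 5.1 give (1)⇒(3) and the last assertion. If (3) holds, Lemma 5.1 and Theorem 5.1 provide an equivalent smooth, strictly convex norm with (M), and Theorem 3.1 gives (2). Remark 2.1 gives (2)⇒(1). □

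We use the following known facts. The usual norm of $\ell_p$, $1<p<\infty$, has (M). Reflexive Orlicz sequence spaces [5] and the Kalton–Peck space $Z_2$ [6] have equivalent norms with (M). The space $L_p[0,1]$, $p\ne2$, has no such norm [5]. Every infinite-dimensional space with (M) contains $c_0$ or some $\ell_p$ [5], while Tsirelson's reflexive space contains none of these [10].

**Corollary 6.1.** *Let $1<p<\infty$.*

*(1) Condition (B) forces every continuous convex function to have a minimizer in $\ell_p$ with its usual norm. After a smooth, strictly convex renorming, the same is true in reflexive Orlicz sequence spaces and in $Z_2$.*

*(2) This fails for every equivalent smooth, strictly convex norm on $L_p[0,1]$, $p\ne2$, and on Tsirelson's space. For each such norm, condition (B) of [4, Definition 2.3] does not imply condition (A) of that definition, even for subdifferentials.*

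*Proof.* Apply Theorems 3.1 and 6.1. For the last statement, recall that (A) implies the existence of a zero [4, Theorem 4.1]. □

We turn to equilibrium problems. For a nonempty closed convex $K\subset X$ and $F:K\times K\to\mathbb R$, let $EP(F;K)$ be the set of $x\in K$ with $F(x,y)\ge0$ for all $y\in K$. Call $F$ a *potential bifunction* if $F(x,y)=f(y)-f(x)$ for some lower semicontinuous convex $f:K\to\mathbb R$. In [4, Theorem 5.2], condition (4) of [4, Definition 5.2] is shown to characterize boundedness of $EP(F;K)$ under the hypothesis $EP(F;K)\ne\emptyset$. For potential bifunctions, we can determine up to renorming when this hypothesis is redundant.

**Theorem 6.2.** *A separable reflexive space $X$ has an equivalent smooth, strictly convex norm for which every potential bifunction satisfying condition (4) has an equilibrium point if and only if $X$ has an equivalent norm with (M).*

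*Proof.* *Only if part:* Take $K=X$. By Remark 2.1, statement (1) of Theorem 6.1 holds.

*If part:* Use the norm in statement (2) of Theorem 6.1, and extend $f$ by $+\infty$ outside $K$. Then condition (4) is (B′), and $EP(F;K)$ is the set of minimizers of $f$. □

**Remark 6.1.** The passage to equivalent norms in Theorem 6.1 cannot be omitted. On $\ell_p$, $1<p<\infty$, $p\ne2$, consider the norm $(\|x\|_p^2+x_1^2)^{1/2}$. It adds the weakly continuous term $(x_1-z_1)^2$ to $\phi(z,x)$, so the proof of Theorem 3.1 still applies. However, this norm fails (M). If $h_n$ is $\lambda$ times the $n$-th unit vector, then $e_h(x)\sim\frac2p\|x\|_p^{2-p}\lambda^p$ as $\lambda\downarrow0$, and $\|x\|_p$ is not constant on the new unit sphere. For a fixed smooth norm, our results show that (M) is sufficient and (Q) is necessary.
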